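# One Width for All Convex Losses: Convergence and Recovery Guarantees Without a Desingularizing Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for overparametrized networks in inverse problems require a width that grows polynomially with the Kurdyka–Łojasiewicz (KL) constant of the loss and with the condition number of the forward operator. We show that, for convex losses, both quantities enter only through a logarithm, and that this logarithm can be capped by the number $m$ of measurements. Let $\rho$ be the length of the Newton step at initialization and $\beta$ the normalized Lipschitz constant of the Jacobian. If $\beta\rho\le c/m^2$, then gradient flow and gradient descent stay within $3\rho$ of their initialization and converge to a global minimizer, for every convex loss minimized at the observation. Under this condition the flow also handles non-smooth losses. For losses with a polynomially bounded KL constant, $\beta\rho\le c/(m\log m)$ suffices, and we construct such a loss for which training fails with $\beta\rho\le C/m$. As a consequence, one two-layer Deep Inverse Prior network of polynomial width solves all linear inverse problems with bounded solutions, for all convex losses, and its reconstruction is nearly independent of the loss.

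## 1 Introduction

### 1.1 Problem Statement

We wish to recover a signal $\bar x\in\mathbb R^n$ from an observation
$$y=F(\bar x)+\varepsilon\in\mathbb R^m ,$$
where $F$ is a forward operator and $\varepsilon$ is noise. The Deep Image Prior [4], also called Deep Inverse Prior (DIP), represents the signal as the output $g(u,\theta)$ of a network with a fixed input $u$. Write $G(\theta)=F(g(u,\theta))$, and let $L$ be a loss minimized at $y$. The parameters are trained by
$$\dot\theta(t)=-\nabla (L\circ G)(\theta(t)),\qquad \theta(0)=\theta_0. \tag{1}$$

Buskulic, Fadili and Quéau [1] proved that (1) stays near $\theta_0$ and reaches zero loss when $L$ satisfies a KL inequality with desingularizing function $\psi$ and the network is wide enough. For two layers their width is of order
$$n\,\big(\psi(L(G(\theta_0)))/\sigma_F\big)^4,$$
where $\sigma_F$ is the smallest singular value of the forward operator. A given network is therefore certified only for some losses and some operators. Merely reweighting the measurements can void the guarantee. Convex losses that violate the KL inequality [10] are not covered at any width.

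This suggests the following question. *Is there one network of polynomial size that trains near its initialization for every convex loss and every linear operator?*

For a linear model, convexity makes the distance to a solution decrease, so no such dependence arises. For a network this monotonicity holds only up to an error, which accumulates along the trajectory. The usual remedy is to bound the length of the trajectory. Without KL constants, however, the available length bounds are exponential in $m$, even for linear models.

### 1.2 Contributions

We answer the question affirmatively.

- **An initialization condition that is uniform in the loss (Theorem 1).** For a general smooth model $G$, we replace the KL radius $R'$ of [1] by a constant times
$$\rho\, m\min\{m,\log(e+R'/\rho)\}.$$
Here $\rho$ is the distance from $\theta_0$ to the solutions of the linearized problem. The case $R'=+\infty$ is allowed.
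- **One width for all problems (Theorem 2).** For the two-layer DIP network, we obtain a polynomial width that involves neither the loss nor the singular values of the linear operator. We also identify the reconstruction.
- **Near optimality (Theorem 3).** The factor $m$ is necessary. Among losses for which $R'/\rho$ is polynomial in $m$, our condition is optimal up to a factor $\log m$.

The proof measures a trajectory by an area instead of a length. The error caused by the nonlinearity of the model is controlled by this area. Conversely, while that error is small, convexity keeps the area polynomial in $m$. An induction over time intervals closes the argument.

### 1.3 Relation to Prior Work

**Deep Inverse Prior.** The analysis of [1] was extended to gradient descent in [2] and to inertial dynamics in [3]. The widths in these works depend polynomially on the conditioning of the problem. Jahn and Jin [5] remove the smallest singular value for the squared loss, but they work on a finite horizon, with a width that grows with the horizon.

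**Theory of Overparametrized Networks.** Guarantees that hold for all time are available for strongly convex losses [6, Theorem 2.4] and under Polyak–Łojasiewicz conditions [7, 8]. The recent work [9] treats general losses under quantitative assumptions on the loss or with a penalty on the parameters. In these results the required width depends on constants of the loss.

**Hidden Convexity.** Convex functions composed with a globally invertible map are studied in [16]. In our setting the Jacobian is controlled only near the initialization, and the difficulty is to keep the trajectory there. Barakat et al. [17] show that adversarially changing losses can exploit loops in the induced geometry to force linear regret. Our area estimate limits the effect of such loops when the convex loss is fixed.

**Length of Convex Gradient Curves.** Manselli and Pucci [11] introduced the mean-width argument, which bounds the length of these curves by $2^{O(m\log m)}$ times their diameter. See [12] for self-contracted curves, [13] for gradient descent, and [14] for a relaxation that tolerates angular errors of order $1/m$. Lemma 5 below adapts this method. We also recall that bounds of the form $C^m$ have been announced by Angel, Bubeck, Merchán and Nazarov, and we claim no novelty for exponential length bounds. Our counterexample builds a convex function from a prescribed curve, in the spirit of [15].

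**Other Tools.** The quantities $\rho$ and $\beta$ are those of the affine-invariant Newton–Kantorovich theorem [20]. Lemma 1 is Young's point-removal argument [18]. Our induction resembles a priori estimates for rough differential equations [19]. The rank inequality in Lemma 4 is the one behind the Welch bound [24].

**Paper organization.** Section 2 fixes notation. Section 3 states and proves the general result, and Section 4 applies it to the two-layer network. Section 5 contains the counterexample, and Section 6 concludes.

## 2 Preliminaries

### 2.1 General Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, $M^\dagger$ for the pseudo-inverse, and $\mathbb B(z,r)$ for a closed ball. The Lipschitz constant on a set $E$ is $\mathrm{Lip}_E$. We put $f=L\circ G$. The Jacobian of $G$ is $J$, and that of $g(u,\cdot)$ is $J_g$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

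### 2.2 Losses and Training Dynamics

A loss is *smooth* if its gradient exists and is locally Lipschitz. Let $L$ be smooth with minimum $0$. We call $L$ *KL* if there is an increasing concave function $\psi$, continuous at $0$ and $C^1$ away from $0$, with $\psi(0)=0$ and
$$\psi'(L(z))\,\|\nabla L(z)\|\ge1\qquad\text{whenever } 0<L(z)\le f(\theta_0).$$

For a non-smooth convex loss, (1) means $\dot\theta\in-J(\theta)^\top\partial L(G(\theta))$ almost everywhere, with $\theta(\cdot)$ locally absolutely continuous.

**Definition 1.** For a smooth loss, a *descent sequence* is a sequence with step sizes $\gamma_i>0$ such that
$$\theta_{i+1}=\theta_i-\gamma_i\nabla f(\theta_i),\qquad f(\theta_{i+1})\le f(\theta_i)-\tfrac{\gamma_i}{2}\|\nabla f(\theta_i)\|^2. \tag{2}$$
We write $\theta(t)=\theta_i$ for $t=\gamma_0+\dots+\gamma_{i-1}$. For an infinite sequence we require $\sum_i\gamma_i=+\infty$.

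## 3 Recovery Guarantees

### 3.1 Main Assumptions

> **Assumption on the loss**
>
> **A-1.** $L:\mathbb R^m\to\mathbb R$ is convex, and $L(y)=\min L=0$.

> **Assumptions on the model**
>
> **A-2.** $G\in C^1(\mathbb R^p;\mathbb R^m)$, and $J$ is locally Lipschitz.
>
> **A-3.** $J_0=J(\theta_0)$ is surjective, and $G(\theta_0)\neq y$.

The minimizer $y$ need not be unique. Define
$$\rho=\|J_0^\dagger(y-G(\theta_0))\|,\qquad \beta=\mathrm{Lip}_{\mathbb B(\theta_0,6\rho)}(J_0^\dagger J).$$
These numbers depend on the loss only through $y$. They are unchanged by invertible linear transformations of the measurements.

If $L$ is smooth and KL, put $R'=2\psi(f(\theta_0))/\sigma_{\min}(J_0)$. For any loss one may instead take $R'=+\infty$. Finally, let
$$\Lambda=m\min\{m,\ \log(e+R'/\rho)\},\qquad\text{so that}\quad m\le\Lambda\le m^2. \tag{3}$$

### 3.2 Well-posedness

Let $L_\nu(z)=\min_{z'}\{L(z')+\|z-z'\|^2/(2\nu)\}$ be the Moreau envelope of $L$. It is convex, has a Lipschitz gradient, and has the same minimum and minimizers as $L$.

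**Proposition 1.** *Under A-1 and A-2, (1) has a unique maximal solution, which is global if it is bounded. As $\nu\to0$, the solutions $\theta_\nu$ for the losses $L_\nu$ converge to it, uniformly on compact subintervals of its domain.*

*Proof.* Fix a ball. Let $M_L$ bound the subgradients of $L$ on its image under $G$, and let $M_J$ be the Lipschitz constant of $J$ on it. For $\theta,\theta'$ in the ball and $\xi\in J(\theta)^\top\partial L(G(\theta))$,
$$f(\theta')\ge f(\theta)+\langle\xi,\theta'-\theta\rangle-\tfrac12M_LM_J\|\theta'-\theta\|^2.$$
Thus (1) is locally a Lipschitz perturbation of a convex subgradient flow, and the first assertion follows from [22].

The same inequality holds for $L_\nu$, and $0\le L-L_\nu\le\nu M_L^2/2$ on the image of the ball. Adding the two inequalities gives
$$\tfrac{d}{dt}\|\theta-\theta_\nu\|^2\le\nu M_L^2+2M_LM_J\|\theta-\theta_\nu\|^2$$
while both curves remain in the ball. Gronwall's lemma gives the second assertion. ∎

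### 3.3 Main Result

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume A-1 to A-3 and*
$$\beta\rho\Lambda\le c. \tag{4}$$
*Let $\theta(\cdot)$ be the solution of (1) or, if $L$ is smooth, any infinite descent sequence. Then:*

1. *The trajectory remains in $\mathbb B(\theta_0,3\rho)$, and $\sigma_{\min}(J(\theta(t)))\ge\sigma_{\min}(J_0)/2$ for all $t$.*
2. *The trajectory converges to a global minimizer $\theta_\infty$ of $f$, and $f(\theta(t))\le3\rho^2/t$.*
3. *For all $t$, including $t=\infty$,*
$$\big\|\theta(t)-\theta_0-J_0^\dagger\big(G(\theta(t))-G(\theta_0)\big)\big\|\le C\beta\Lambda\rho^2. \tag{5}$$

*In particular, the condition $\beta\rho\le c/m^2$ gives these conclusions for all losses satisfying A-1 at once.*

The proof is in Section 3.5. It also shows that every sufficiently small constant step size satisfies (2).

### 3.4 Discussion and Consequences

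#### 3.4.1 The Initialization Condition

The condition of [1] is $R'<R$, where $R=\sigma_{\min}(J_g(\theta_0))/(2\,\mathrm{Lip}_{\mathbb B(\theta_0,R)}(J_g))$. Suppose that $F=A$ is linear and that $A$ and $J_g(\theta_0)$ are surjective. The radius $R'$ of [1] is then at least ours. Moreover,
$$\rho\le\frac{\|A^\dagger(y-G(\theta_0))\|}{\sigma_{\min}(J_g(\theta_0))},$$
and $\beta\le1/(2R)$ as soon as $6\rho\le R$. Hence (4) follows from $C\Lambda\rho\le R$. The dependence on $\psi$ and on $1/\sigma_F$ becomes logarithmic, and it stops growing once the logarithm reaches $m$.

The two conditions are complementary. That of [1] covers non-convex KL losses, and it is the less demanding one when $R'\ll\Lambda\rho$. For nonlinear $F$, our $\beta$ also includes the curvature of $F$, which does not decrease with the width.

#### 3.4.2 Convergence Rate and Early Stopping

The rate $3\rho^2/t$ is the same for all convex losses. If $L$ is KL, assertion 1 also gives, along the flow,
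$$\tfrac{d}{dt}f(\theta(t))\le-\frac{\sigma_{\min}(J_0)^2}{4\,\psi'(f(\theta(t)))^2}.$$
This is the differential inequality from which [1] derives its loss rates and its early stopping rule. It therefore remains available under (4).

#### 3.4.3 Selection of the Solution

Suppose that $y$ is the only minimizer of $L$. By (5), $\theta_\infty$ lies within $C\beta\Lambda\rho^2$ of the Newton point $\theta_0+J_0^\dagger(y-G(\theta_0))$. Thus all such losses select nearly the same parameters, however different their trajectories are.

### 3.5 Proofs

**Normalization.** Put $T=(J_0J_0^\top)^{1/2}$, so that $\|J_0^\dagger z\|=\|T^{-1}z\|$. Replacing $(G,L)$ by $(T^{-1}G,L\circ T)$ leaves $f$, $\rho$ and $\beta$ unchanged. The new loss admits the desingularizing function $\psi/\sigma_{\min}(J_0)$, so $R'$ is unchanged as well.

Next, replace $G$ by $G(\theta_0+\rho\,\cdot)/\rho$ and $L$ by $L(\rho\,\cdot)/\rho^2$. This rescales trajectories without changing time, and it turns $(\rho,\beta,R')$ into $(1,\beta\rho,R'/\rho)$. We may therefore assume
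$$\theta_0=0,\qquad J_0J_0^\top=\mathrm{Id},\qquad\|y-G(0)\|=1,\qquad\mathrm{Lip}_{\mathbb B(0,6)}(J)=\beta\le c/\Lambda .$$

We set
$$\eta=10^{-4},\qquad c=\eta/(8C_0K),$$
where $C_0\ge1$ and $K\ge4$ are absolute constants determined in Lemmas 2 and 6. In particular $\beta\le10^{-3}$, so the singular values of $J$ lie in $[0.99,1.01]$ on $\mathbb B(0,6)$.

**Notation for the lemmas.** Until the end of Lemma 6, $L$ is smooth, and we fix a finite descent sequence with nonzero steps that is contained in $\mathbb B(0,6)$. Put
$$w_i=G(\theta_i),\qquad v_i=-\gamma_i\nabla L(w_i),\qquad\Delta_i=\theta_{i+1}-\theta_i=J(\theta_i)^\top v_i .$$
For an interval of indices $I=[a,b]$ with $a<b$, the symbol $\sum_I$ denotes summation over $a\le i<b$. Define
$$\theta_I=\theta_b-\theta_a,\qquad w_I=w_b-w_a,\qquad v_I=\sum\nolimits_Iv_i,\qquad\ell_I=\sum\nolimits_I\|\Delta_i\|.$$
The *diameter* of $I$ is $\delta_I=\operatorname{diam}\{\theta_a,\dots,\theta_b\}\le12$.

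Two intervals are *non-overlapping* if they share at most an endpoint. Let $N_I(h)$ be the largest number of non-overlapping subintervals of $I$ of diameter greater than $h$. The *area* of $I$ is
$$S_I=\int_0^\infty2h\,N_I(h)\,dh .$$
It is superadditive: $\sum_jS_{I_j}\le S_I$ for non-overlapping $I_j\subset I$.

**Lemma 1 (Riemann sums).** *Let $\alpha$ be a matrix-valued Lipschitz function on $\{\theta_a,\dots,\theta_b\}$. Then*
$$\Big\|\sum\nolimits_I\alpha(\theta_i)\Delta_i-\alpha(\theta_a)\theta_I\Big\|\le2\,\mathrm{Lip}(\alpha)\,S_I .$$

*Proof.* Let $s_j=\inf\{h>0:N_I(h)<j\}$. Then $S_I=\sum_{j\ge1}s_j^2$. Among any $j$ non-overlapping subintervals, one has diameter at most $s_j$.

To a partition $a=i_0<\dots<i_l=b$, associate the sum $\sum_j\alpha(\theta_{i_j})(\theta_{i_{j+1}}-\theta_{i_j})$. If $l\ge2$, one of the intervals $[i_0,i_2],[i_2,i_4],\dots$ has diameter at most $s_{\lfloor l/2\rfloor}$. Deleting its middle partition point changes the sum by at most $\mathrm{Lip}(\alpha)s_{\lfloor l/2\rfloor}^2$. Start from the finest partition and repeat until $l=1$. Each $s_j$ is used at most twice. ∎

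The next lemma measures the failure of three identities that are exact for a linear model. Put
$$E_I=\sum\nolimits_I\big(\langle v_i,w_i-w_a\rangle+\tfrac12\|\Delta_i\|^2\big).$$

**Lemma 2 (Area controls the nonlinearity).** *There is an absolute constant $C_0$ such that, with $\eta_I=C_0\beta(1+S_I/\delta_I)$,*
$$\|v_I-w_I\|\le\eta_I\delta_I,\qquad\|\theta_I-J_0^\top w_I\|\le\eta_I\delta_I,\qquad\big|E_I-\tfrac12\|w_I\|^2\big|\le\eta_I\delta_I^2 .$$

*Proof.* On $\mathbb B(0,6)$, the matrix functions $Q=(JJ^\top)^{-1}J$ and $J^\top Q$ are bounded by $2$ and are $C\beta$-Lipschitz. Their values at $0$ are $J_0$ and $J_0^\top J_0$. We have $v_i=Q(\theta_i)\Delta_i$ and $\Delta_i=(J^\top Q)(\theta_i)\Delta_i$. Lemma 1 therefore gives
$$\|v_I-J_0\theta_I\|+\|\theta_I-J_0^\top J_0\theta_I\|\le C\beta(\delta_I+S_I).$$
Together with $\|w_I-J_0\theta_I\|\le6\beta\delta_I$, this proves the first two bounds.

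For the third, let $\mathcal R(\theta)=G(\theta)-G(\theta_a)-J(\theta)(\theta-\theta_a)$. Expanding $\|\theta_I\|^2$ gives
$$E_I-\tfrac12\|\theta_I\|^2=\sum\nolimits_I\mathcal R(\theta_i)^\top Q(\theta_i)\Delta_i .$$
On the iterates of $I$ we have $\|\mathcal R\|\le\beta\delta_I^2/2$, and
$$\mathcal R(\theta)-\mathcal R(\theta')=\big[G(\theta)-G(\theta')-J(\theta)(\theta-\theta')\big]-\big(J(\theta)-J(\theta')\big)(\theta'-\theta_a).$$
Hence $\mathcal R^\top Q$ is $C\beta\delta_I$-Lipschitz on these iterates, and it vanishes at $\theta_a$. Lemma 1 yields $|E_I-\frac12\|\theta_I\|^2|\le C\beta\delta_IS_I$.

Finally, $\big|\|\theta_I\|-\|w_I\|\big|\le\|\theta_I-J_0^\top w_I\|$ and $\|\theta_I\|+\|w_I\|\le3\delta_I$. The third bound follows. ∎

Call $I$ *controlled* if
$$S_{I'}\le K\Lambda\,\delta_{I'}^{3/2}\qquad\text{for every subinterval } I'\subset I .$$
By the choice of $c$ and because $\Lambda\ge m$, every interval satisfies
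$$\eta_I\le\frac\eta8\Big(\frac1m+\frac{S_I}{K\Lambda\delta_I}\Big). \tag{6}$$
In particular, $\eta_I\le\eta$ when $I$ is controlled.

Convexity enters through the affine functions
$$\mu_i(z)=\langle v_i,z-w_i\rangle-\tfrac12\|\Delta_i\|^2 .$$
Since $\langle v_i,z-w_i\rangle\ge\gamma_i(L(w_i)-L(z))$, condition (2) gives
$$\mu_i(z)\ge0\qquad\text{whenever } L(z)\le L(w_{i+1}). \tag{7}$$

**Lemma 3 (Approximate monotonicity).** *Let $I=[a,b]$ be controlled, and let $L(z)\le L(w_b)$. Then:*

1. $\|z-w_j\|\le\|z-w_a\|+\delta_I/50$ *for all $j\in I$;*
2. $\delta_I\le3\|z-w_a\|$, *and in particular* $\delta_I\le3\|w_I\|$;
3. $0\le\sum_I\mu_i(z)\le\langle v_I,z-w_a\rangle$.

*Proof.* By the definitions,
$$\sum\nolimits_I\mu_i(z)=\langle v_I,z-w_a\rangle-E_I. \tag{8}$$
Apply this identity to $[a,j]$, and use (7) and Lemma 2:
$$0\le\tfrac12\|z-w_a\|^2-\tfrac12\|z-w_j\|^2+\eta\delta_I\|z-w_a\|+\eta\delta_I^2 .$$
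This implies assertion 1. Next, Lemma 2 gives
$$\delta_I\le\max_{j,j'\in I}\|w_j-w_{j'}\|+\eta\delta_I\le2\|z-w_a\|+(0.04+\eta)\delta_I ,$$
which proves assertion 2. Consequently $E_I\ge(\frac1{18}-\eta)\delta_I^2\ge0$, and (8) proves assertion 3. ∎

**Lemma 4 (Number of oscillations).** *If $I$ is controlled, then $N_I(h)\le112\,m\,\delta_I^2/h^2$ for all $h>0$.*

*Proof.* Write $\delta=\delta_I$ and $N=N_I(h)$. We may assume $h<\delta$ and $N\ge m\delta^2/h^2$.

Take $N$ non-overlapping subintervals of diameter greater than $h$. By superadditivity, $q\ge N/2$ of them have area at most $2S_I/N$. List these in increasing order as $I_j=[a_j,b_j]$, for $1\le j\le q$. They satisfy
$$\frac{S_{I_j}}{K\Lambda\delta_{I_j}}\le\frac{2\delta^{3/2}}{Nh}\le\frac{2\sqrt\delta}{m}\le\frac7m ,$$
so $\eta_{I_j}\le\eta/m$ by (6). With $d_j=w_{I_j}$, Lemmas 2 and 3 give
$$\|d_j\|>h/3,\qquad\|v_{I_j}-d_j\|\le\frac{3\eta}{m}\|d_j\| . \tag{9}$$

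Fix $j\ge2$. For $l<a_j$, the number $\langle v_l,d_j\rangle=\mu_l(w_{b_j})-\mu_l(w_{a_j})$ is a difference of two nonnegative terms. Lemma 3(3), applied to $[a,a_j]$, therefore gives
$$\sum_{i<j}|\langle v_{I_i},d_j\rangle|\le\sum_{a\le l<a_j}\big(\mu_l(w_{a_j})+\mu_l(w_{b_j})\big)\le3\delta^2 . \tag{10}$$
Here we used that $\|v_{[a,a_j]}\|\le1.02\,\delta$ and that $G$ is $1.01$-Lipschitz.

Let $\Gamma$ be the Gram matrix of the unit vectors $d_j/\|d_j\|$. By (9) and (10), for each $j$,
$$\sum_{i<j}|\Gamma_{ij}|\le27\frac{\delta^2}{h^2}+\frac{3\eta(j-1)}m .$$
The matrix $\Gamma$ is positive semidefinite, has trace $q$, and has rank at most $m$. Its entries are at most $1$ in absolute value. Hence
$$\frac{q^2}m\le\sum_{i,j}\Gamma_{ij}^2\le q+54\,q\frac{\delta^2}{h^2}+\frac{3\eta q^2}m .$$
It follows that $q\le56\,m\delta^2/h^2$. ∎

Lemma 4 bounds the contribution of each dyadic scale to the area. To limit the number of scales that matter, a crude length bound is enough.

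**Lemma 5 (Length).** *Every interval satisfies $\ell_I\le2R'$. Every controlled interval satisfies $\ell_I\le e^{C_1m}\delta_I$, where $C_1$ is absolute and does not depend on $K$.*

*Proof.* If $R'<\infty$, then the concavity of $\psi$, the KL inequality and (2) give
$$\psi(L(w_i))-\psi(L(w_{i+1}))\ge\frac{\|\Delta_i\|^2}{2\|v_i\|}\ge0.49\,\|\Delta_i\| .$$
Summation proves the first claim.

*Small intervals.* Suppose that $I$ is controlled and $\delta_I\le m^{-2}$. By (6), $\eta_{I'}\le\eta/m$ for all $I'\subset I$. Fix $i$ with $a\le i<b$, and let
$$e_j=\frac{w_j-w_i}{\|w_j-w_i\|},\qquad i<j\le b .$$
Lemma 3(2) shows that $\|w_j-w_i\|\ge\|\Delta_i\|/3>0$. For $j<j'$, Lemma 3(3) gives $\langle v_{[i,j]},e_{j'}\rangle\ge0$. By Lemmas 2 and 3(2), it follows that
$$\langle e_j,e_{j'}\rangle\ge-3\eta/m .$$

A convex combination of at most $m+1$ of the $e_j$ thus has squared norm at least $\frac1{m+1}-\frac{3\eta}m\ge\frac1{4m}$. By Carathéodory's theorem, the same holds on their whole convex hull. Normalizing the point of least norm in this hull gives a unit vector $\zeta$ with
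$$\langle\zeta,e_j\rangle\ge\frac1{2\sqrt m}\qquad\text{for all } j.$$

Let $\mathcal C$ be the convex cone generated by the $e_j$, and let $\mathcal C^*=\{x:\langle x,e_j\rangle\ge0\ \forall j\}$. Write $\mathbb B$ for the unit ball of $\mathbb R^m$, and put
$$\mathcal D=\operatorname{conv}\big((\mathcal C\cup\mathcal C^*)\cap\mathbb B\big).$$
Moreau's decomposition gives $\mathbb B\subset\mathcal D-\mathcal D$. The Rogers–Shephard inequality [21] states that $\operatorname{vol}(\mathcal D-\mathcal D)\le\binom{2m}{m}\operatorname{vol}\mathcal D$ for a convex body $\mathcal D$. Therefore $\operatorname{vol}\mathcal D\ge4^{-m}\operatorname{vol}\mathbb B$.

If $x=\sum_j\lambda_je_j\in\mathbb B$ with $\lambda_j\ge0$, pairing with $\zeta$ gives $\sum_j\lambda_j\le2\sqrt m$. Hence $\langle x,e_j\rangle\ge-6\eta/\sqrt m$ for all $j$, and this bound extends to all $x\in\mathcal D$. Consequently,
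$$\langle\xi,w_j-w_i\rangle\ge\frac{\|\Delta_i\|}{12\sqrt m}\qquad\text{for all }\xi\in\zeta+\mathcal D\subset2\mathbb B,\quad i<j\le b. \tag{11}$$

Now let $\Phi_i(\xi)=\min_{i\le j\le b}\langle\xi,w_j-w_b\rangle$. These functions are nondecreasing in $i$, and $\Phi_b-\Phi_a\le3\delta_I$ on $2\mathbb B$. By (11), $\Phi_{i+1}-\Phi_i\ge\|\Delta_i\|/(12\sqrt m)$ on at least a fraction $8^{-m}$ of $2\mathbb B$. Integrating over $2\mathbb B$ and summing over $i$ gives
$$\ell_I\le36\sqrt m\,8^m\delta_I .$$

*General intervals.* Put $h=\delta_I/(12m^2)\le m^{-2}$. Cut $I$ from left to right, ending a piece as soon as its diameter exceeds $h$. By Lemma 4 there are at most $Cm^5$ pieces. With its last step removed, each piece has diameter at most $h$. Hence $\ell_I\le Cm^5(36\sqrt m\,8^m+1)\delta_I$. ∎

**Lemma 6 (Closing the induction).** *For a suitable absolute constant $K$, every interval is controlled.*

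*Proof.* We use induction on the number of steps. For a single step, $S_I=\delta_I^2\le4\delta_I^{3/2}$.

Let $I=[a,b]$ have at least two steps, and suppose that its proper subintervals are controlled. Write $\delta=\delta_I$. In a non-overlapping family, at most one interval contains the last step of $I$. Lemmas 4 and 5, applied to $[a,b-1]$, therefore give
$$N_I(h)\le113\,m\delta^2/h^2,\qquad\ell_I\le(e^{C_1m}+1)\delta .$$
We also have $\ell_I\le2R'$ and $N_I(h)\le\ell_I/h$, while $N_I(h)=0$ for $h\ge\delta$. Splitting the integral that defines $S_I$ at $h=\delta^2/\ell_I$ yields
$$S_I\le2\delta^2+226\,m\,\delta^2\log(\ell_I/\delta).$$
Since $\delta\le12$ and $\sqrt\delta\log(1/\delta)\le1$, the two length bounds imply
$$\sqrt\delta\,\log(\ell_I/\delta)\le C\min\{m,\log(e+R')\}.$$
Thus $S_I\le C_2\Lambda\delta^{3/2}$, where $C_2$ does not depend on $K$. Take $K=\max\{4,C_2\}$. ∎

**Proof of Theorem 1.**

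*Descent sequences.* A sequence is constant after a zero step, so it suffices to treat its initial part with nonzero steps. Suppose that $\theta_0,\dots,\theta_N\in\mathbb B(0,6)$. Lemma 6, and Lemma 3 with $z=y$, give
$$\delta_{[0,N]}\le3,\qquad\|w_N-y\|\le1.06 .$$
These bounds are trivial if $N=0$.

Inequality (7) uses only convexity and (2), so it also holds at step $N$. It gives
$$\|\Delta_N\|^2\le2.12\,\|v_N\|\le2.15\,\|\Delta_N\| .$$
Hence $\theta_{N+1}\in\mathbb B(0,6)$. By induction, all iterates lie in $\mathbb B(0,3)$. There $\sigma_{\min}(J)\ge0.99$, which gives assertion 1 in the original coordinates.

By Lemma 5 the sequence has length at most $3e^{C_1m}$, so it converges. Lemma 2 on $[0,N]$ gives (5). Finally, convexity yields
$$f(\theta_i)\le1.06\,\|v_i\|/\gamma_i\le1.08\,\|\Delta_i\|/\gamma_i .$$
By (2), $f(\theta_i)-f(\theta_{i+1})\ge\gamma_if(\theta_i)^2/3$. Thus $1/f(\theta_i)$ increases by at least $\gamma_i/3$ at each step, unless the loss has reached zero. This proves assertion 2.

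*The flow for a smooth loss.* Let $\gamma$ satisfy $\gamma\,\mathrm{Lip}_{\mathbb B(0,6)}(\nabla f)\le1$ and $\gamma\sup_{\mathbb B(0,6)}\|\nabla f\|\le3$. A step of size $\gamma$ from $\mathbb B(0,3)$ ends in $\mathbb B(0,6)$, and it satisfies (2) by the descent lemma. By the induction above, constant steps $\gamma$ generate a descent sequence.

As $\gamma\to0$, the Euler polygons converge locally uniformly to the solution of (1). All the bounds pass to the limit. This includes the length bound, by lower semicontinuity, so the flow converges.

*The flow for a non-smooth loss.* Here $\Lambda=m^2$. Apply the preceding case to $L_\nu$ with $R'=+\infty$. The numbers $\rho$ and $\beta$ do not depend on $\nu$, so Proposition 1 allows the same passage to the limit. ∎

## 4 Case of the Two-Layer DIP Network

### 4.1 The Two-Layer Neural Network

We consider the architecture of [1],
$$g(u,\theta)=\frac1{\sqrt k}V\phi(Wu),\qquad\theta=(V,W)\in\mathbb R^{n\times k}\times\mathbb R^{k\times d},$$
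with both layers trained and $n\ge2$. We write $x_0=g(u,\theta_0)$.

> **Assumptions on the activation and the initialization**
>
> **A-4.** $\phi\in C^1(\mathbb R)$ is not identically zero, $|\phi'|\le B$, and $\phi'$ is $B$-Lipschitz.
>
> **A-5.** $u$ is a fixed unit vector, and $W(0)$ has independent standard Gaussian entries.
>
> **A-6.** $V(0)$ is independent of $W(0)$. Its columns are iid and centered, with identity covariance and entries bounded by $D$.

In this section, constants may depend on $\phi$ and $D$.

### 4.2 Recovery Guarantees in the Overparametrized Regime

**Theorem 2.** *Assume A-4 to A-6 and $k\ge Cn\log n$. With probability at least $1-n^{-1}$, the following holds simultaneously for every surjective $F=A\in\mathbb R^{m\times n}$, every $y\neq Ax_0$, and every loss satisfying A-1 whose only minimizer is $y$.*

*Put $r=\|A^\dagger(y-Ax_0)\|$, and let $\Lambda\le m^2$ be given by (3). If*
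$$k\ge C\Lambda^2r^2(n+r^2), \tag{12}$$
*then the conclusions of Theorem 1 hold, and $x_\infty=g(u,\theta_\infty)$ satisfies*
$$\big\|x_\infty-x_0-A^\dagger(y-Ax_0)\big\|\le\frac{Cr}{\sqrt k}\Big(\sqrt{n\log n}+\Lambda r\sqrt{n+r^2}\Big). \tag{13}$$

**Remark 1 (A universal width).** The width $k\ge C(n\log n+m^4r^2(n+r^2))$ serves every operator and every such loss, as long as the constraint $Ax=y$ has a solution within distance $r$ of $x_0$. For the flow, this includes the $\ell_1$ and $\ell_\infty$ losses. For a fixed $A$, the mean of $\|A^\dagger Ax_0\|^2$ is at most $Cm$, so $r$ is typically at most of order $\sqrt m+\|A^\dagger y\|$. If $A$ is not surjective and $y\in\operatorname{ran}A$, one can restrict the loss to $\operatorname{ran}A$ and replace $m$ by the rank.

**Remark 2 (Conditioning).** Let $\kappa(A)$ be the condition number of $A$. For the squared loss, $R'/\rho\le4\kappa(A)$ on the event of the theorem. The factor $\kappa(A)^4$ of [1] is thus replaced by a constant times $\min\{m,\log(e+\kappa(A))\}^2$. The price is an explicit factor $m^2$, so [1] can be the better bound for well-conditioned least squares.

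**Remark 3 (Signal recovery).** If $y=A\bar x+\varepsilon$, then, up to the right-hand side of (13),
$$x_\infty-\bar x=A^\dagger\varepsilon+(\mathrm{Id}-A^\dagger A)(x_0-\bar x).$$
No restricted injectivity is assumed. In particular, at polynomial width, no choice of convex loss can appreciably change the unobserved component of the final reconstruction.

### 4.3 Proofs

Let $\mathcal J=J_g(\theta_0)$.

**Lemma 7 (The Jacobian of the network).** *For every $t>0$,*
$$\mathrm{Lip}_{\mathbb B(\theta_0,t)}(J_g)\le B(2+D\sqrt n+t)/\sqrt k .$$
*If $k\ge Cn\log n$, then with probability at least $1-n^{-1}$,*
$$\mathcal J\mathcal J^\top=s(\mathrm{Id}+\Xi),\qquad C^{-1}\le s\le C,\qquad\|\Xi\|\le\min\Big\{\tfrac12,\ C\sqrt{n\log n/k}\Big\}.$$

*Proof.* With $z=Wu$,
$$J_g(\theta)(\dot V,\dot W)=k^{-1/2}\big(\dot V\phi(z)+V\operatorname{diag}(\phi'(z))\dot Wu\big).$$
For two parameters $\theta$ and $\tilde\theta$, we have $\|\phi(z)-\phi(\tilde z)\|\le B\|\theta-\tilde\theta\|$ and
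$$\|V\operatorname{diag}\phi'(z)-\tilde V\operatorname{diag}\phi'(\tilde z)\|_F\le B\big(1+\max_i\|V_i\|\big)\|\theta-\tilde\theta\| .$$
On the ball, each column satisfies $\|V_i\|\le D\sqrt n+t$. This proves the first claim.

At initialization the $z_i$ are independent standard Gaussians and, as computed in [1],
$$\mathcal J\mathcal J^\top=\frac{\|\phi(z)\|^2}k\,\mathrm{Id}+\frac1k\sum_i\phi'(z_i)^2V_iV_i^\top .$$
The function $z\mapsto\|\phi(z)\|/\sqrt k$ is $B/\sqrt k$-Lipschitz, and its second moment is $\mathbb E\phi(z_1)^2>0$. By Gaussian concentration, it lies in $[C^{-1},C]$ with probability at least $1-1/(2n)$.

The matrices $\phi'(z_i)^2V_iV_i^\top$ have mean $\mathbb E\phi'(z_1)^2\,\mathrm{Id}$, norm at most $B^2D^2n$, and second moment at most $B^4D^2n\,\mathrm{Id}$. By the matrix Bernstein inequality [23], their average deviates from its mean by more than $\tau\in(0,1]$ with probability at most $2n\exp(-k\tau^2/(Cn))$. Take $\tau=C\sqrt{n\log n/k}$ and $s=\|\phi(z)\|^2/k+\mathbb E\phi'(z_1)^2$. ∎

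**Proof of Theorem 2.** Work on the event of Lemma 7, which does not involve $A$, $y$ or $L$. On this event $J_0=A\mathcal J$ is surjective.

Write $A=TP$, where $T$ is invertible and $PP^\top=\mathrm{Id}$. Put $X=(P\mathcal J)^\dagger$ and $\xi=A^\dagger(y-Ax_0)$. Then $\|X\|\le C$, $P^\top P\xi=\xi$ and $J_0^\dagger A=XP$. It follows that
$$\rho=\|XP\xi\|\le Cr,\qquad\beta\le C\,\mathrm{Lip}_{\mathbb B(\theta_0,6\rho)}(J_g)\le C\sqrt{(n+r^2)/k}.$$
Hence (12) implies (4).

Since $y$ is the only minimizer, $Ax_\infty=y$. By (5) and a Taylor expansion of $g$,
$$\|x_\infty-x_0-\mathcal JXP\xi\|\le C\Lambda r^2\sqrt{(n+r^2)/k}.$$
Finally,
$$\mathcal JXP\xi=(\mathrm{Id}+\Xi)P^\top(\mathrm{Id}+P\Xi P^\top)^{-1}P\xi ,$$
and this vector differs from $\xi$ by at most $C\|\Xi\|r$. This proves (13). ∎

## 5 Sharpness of the Initialization Condition

For a square system, Newton's method solves $G(\theta)=y$ under the dimension-free condition $\beta\rho\le1/2$ [20]. One might hope for a similar statement about gradient flow on a convex loss. The next result rules this out.

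**Theorem 3.** *There is an absolute constant $C$ such that, for every $m\ge C$, there exist a map $G:\mathbb R^m\to\mathbb R^m$, a point $\theta_0$, and a convex KL loss with Lipschitz gradient that satisfy A-1 to A-3 and have the following properties:*

1. *$\beta\rho\le C/m$, even if $\beta$ is computed on all of $\mathbb R^m$, and $R'/\rho\le m^C$.*
2. *The loss has the unique minimizer $y$, and $G(\theta^*)=y$ for some $\theta^*$ within $C/m$ of $\theta_0$.*
3. *The solution of (1) satisfies $\inf_{t\ge0}f(\theta(t))>0$.*

When $R'/\rho\le m^C$, Theorem 1 applies as soon as $\beta\rho\le c'/(m\log m)$, for an absolute $c'>0$. In this class, the optimal initialization condition is therefore determined up to a factor $\log m$.

The construction uses a long helix on the sphere. The map $G$ converts motion along this helix into outward motion of the parameters.

**Lemma 8 (A long helix).** *For $m\ge8$ there are a skew-symmetric $\Omega\in\mathbb R^{m\times m}$ with $\|\Omega\|\le1$ and a unit vector $\xi$ such that*
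$$\omega:=\|\Omega\xi\|^2\ge\frac1{48},\qquad\chi(\tau):=\langle\Omega\xi,e^{\tau\Omega}\xi\rangle\ge\frac{\tau}{m^4}\quad\text{for }0\le\tau\le\frac m4 .$$

*Proof.* Let $q=\lfloor(m+2)/4\rfloor$ and $N=2q-1$, so that $m/4\le N\le m/2$. Consider the Jackson-type kernel
$$\mathcal K(x)=1+\Big(\frac{\sin(qx/2)}{\sin(x/2)}\Big)^4=\sum_{|j|<N}\widehat{\mathcal K}_je^{ijx}.$$
The coefficients of the fourth power are the centered fourfold convolution of the indicator of an interval. Hence the $\widehat{\mathcal K}_j$ are nonnegative, even, and nonincreasing in $|j|$.

For $1\le j\le N$, put $c_j=(\widehat{\mathcal K}_{j-1}-\widehat{\mathcal K}_{j+1})/j\ge0$, and let $Z=\sum_jc_j$. Then
$$\sum_jjc_j\sin(jx)=\mathcal K(x)\sin x .$$
The function $\sum_jc_j\cos(jx)$ therefore decreases on $[0,\pi]$. It has mean zero, so its value at $\pi$ is nonpositive. Thus
$$Z\le\int_0^\pi\mathcal K(x)\sin x\,dx\le2+\int_0^\infty x\min\{q,\pi/x\}^4dx\le12q^2 .$$

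Let $\Omega$ generate rotations with speeds $1/N,2/N,\dots,1$ in $N$ orthogonal planes, and let it vanish on their complement. Let $\xi$ have squared norm $c_j/Z$ in the $j$-th plane. Then
$$\chi(\tau)=\frac{\mathcal K(\tau/N)\sin(\tau/N)}{NZ}.$$
It follows that $\omega=\chi'(0)\ge q^4/(N^2Z)\ge1/48$. For $0\le\tau\le N$, we get $\chi(\tau)\ge\tau/(2N^2Z)\ge\tau/(96q^4)\ge\tau/m^4$. ∎

**Proof of Theorem 3.** Throughout, $m$ is sufficiently large.

*The model.* Fix a smooth function $a$ on $[0,\infty)$, independent of $m$, such that
$$a(r)=r\ \text{ on }[0,1],\qquad1\le a\le3\ \text{ on }[1,\infty),\qquad a(2)=3,\qquad a=1\ \text{ on }[3,\infty).$$
Define $G(0)=0$ and
$$G(\theta)=a(\|\theta\|)\,e^{\|\theta\|\Omega}\,\frac{\theta}{\|\theta\|}\qquad(\theta\ne0).$$
Near the origin $G(\theta)=e^{\|\theta\|\Omega}\theta$, so $G$ is $C^1$ and $J(0)=\mathrm{Id}$. Away from the origin its second derivative is bounded by an absolute constant, because $\|\Omega\|\le1$ and $e^{r\Omega}$ is orthogonal. Hence $J$ is globally $C$-Lipschitz.

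*The curve.* Let $r_0=400/m$. For $r\in[r_0,3]$, put
$$\vartheta(r)=\frac1\omega\Big(\frac1{r_0}-\frac1r\Big),\qquad\varphi(r)=\vartheta(r)+r,$$
$$\Theta(r)=re^{\vartheta(r)\Omega}\xi,\qquad w(r)=G(\Theta(r))=a(r)e^{\varphi(r)\Omega}\xi,\qquad v(r)=\Omega e^{\varphi(r)\Omega}\xi .$$
Write $\hat\Theta=\Theta/r$. Differentiating $G$ and using $\Omega\hat\Theta\perp\hat\Theta$ gives
$$J(\Theta(r))^\top v(r)=a(r)\,\omega\,\hat\Theta+\frac{a(r)}r\,\Omega\hat\Theta=a(r)\,\omega\,\Theta'(r). \tag{14}$$

Choose
$$\theta_0=\Theta(r_0),\qquad y=r_0\,e^{(\varphi(3)+1)\Omega}\xi .$$
Then $y=G(\theta^*)$ for a point $\theta^*$ of norm $r_0$. Since $\|J_0-\mathrm{Id}\|\le1/2$, we have $\beta\le C$ and $\rho\le4r_0$.

The total phase satisfies $\varphi(3)+1-\varphi(r_0)\le48/r_0+4\le m/4$, and $\varphi'\ge1$. For $r_0\le r\le s\le3$, Lemma 8 therefore gives
$$\langle v(r),w(r)\rangle=0,\qquad\langle v(r),w(s)\rangle\ge m^{-5}(s-r),\qquad\langle v(r),y\rangle\ge m^{-5}. \tag{15}$$
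In particular $\|y-w(r_0)\|\ge m^{-5}$, so $\rho\ge m^{-5}/2$.

*A convex loss that generates the curve.* Let
$$b(r)=\langle v(r),w'(r)\rangle=a(r)(r^{-2}+\omega)\ge\tfrac19,\qquad U(r,s)=\frac{\langle v(r),w(s)\rangle}{b(r)}.$$
Then $U(r,r)=0$ and $\partial_sU(r,r)=1$. The functions $b$, $w'$ and $w''$ are bounded by a fixed power of $m$. By (15), there is thus $H\in[1,m^C]$ such that $\|w'\|\le H$, $\langle v(r),y\rangle/b(r)\ge1/H$, and, with $\tau=s-r$,
$$U(r,s)\ge\tau-H\tau^2\ \text{ for all }r,s,\qquad U(r,s)\ge\tau/H\ \text{ for }\tau\ge0 .$$

Set $M=3H^2$, and define the affine functions
$$\alpha_r(z)=e^{-Mr}\Big(1-M\frac{\langle v(r),z\rangle}{b(r)}\Big).$$
They satisfy $\alpha_r(y)\le0$ and $\alpha_r(w(r))=e^{-Mr}$. We claim that $\alpha_r(w(s))\le e^{-Ms}$, that is,
$$1-MU(r,s)\le e^{-M\tau}. \tag{16}$$
There are three cases.

- If $\tau\le0$, the left side is at most $1+M|\tau|+MH\tau^2\le e^{M|\tau|}$.
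- If $\tau\ge H/M$, the left side is nonpositive.
- If $0\le x:=M\tau\le H$, the left side is at most $1-x+Hx^2/M\le1-x+\frac{x^2}{2+x}=\frac{2-x}{2+x}\le e^{-x}$.

Let $\epsilon=e^{-3M}/\|w(3)-y\|$. Since $\|w(3)-y\|\ge1/2$,
$$\epsilon\|w(s)-y\|\le e^{-3M}\big(1+2H(3-s)\big)\le e^{-Ms}. \tag{17}$$
Define
$$\widetilde L(z)=\max\Big\{\epsilon\|z-y\|,\ \ \|z\|-3,\ \ \max_{r\in[r_0,3]}\alpha_r(z)\Big\}.$$
This function is convex and Lipschitz. It vanishes at $y$ and is positive elsewhere.

By (16) and (17), $\widetilde L(w(r))=\alpha_r(w(r))$. Hence $-Me^{-Mr}v(r)/b(r)$ is a subgradient of $\widetilde L$ at $w(r)$. By (14), the flow of $\widetilde L\circ G$ is $\Theta(r(t))$, where
$$\dot r=Me^{-Mr}\,\omega\,a(r)/b(r)>0 .$$
It reaches $\Theta(3)$ at a finite time $t_*$.

*Smoothing and trapping.* The function $\widetilde L\circ G$ is at most $\epsilon(1+r_0)$ at $\Theta(3)$. It is at least $\epsilon(3-r_0)$ on the sphere $\|\theta\|=2$, and at least $\epsilon(1-r_0)$ outside that sphere.

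Let $L=\widetilde L_\nu$ be the Moreau envelope, with $\nu\le1$ small. By uniform convergence of the envelopes and Proposition 1, the flow of $f=L\circ G$ satisfies
$$\|\theta(t_*)\|>2,\qquad f(\theta(t_*))<2\epsilon<\min_{\|\theta\|=2}f,\qquad\inf_{\|\theta\|\ge2}f\ge\epsilon/2 .$$
The loss decreases along the flow, so the trajectory cannot cross the sphere after time $t_*$. Thus $f(\theta(t))\ge\epsilon/2$ for all $t$.

*The KL constant.* We have $f(\theta_0)\le1$. Let $L(z)=s\in(0,1]$. The proximal point $z'$ of $z$ satisfies $\widetilde L(z')\le s$ and $\|z-z'\|\le\sqrt{2s}$. Therefore
$$\|z-y\|\le\min\{s/\epsilon,5\}+\sqrt{2s}.$$
Convexity gives $\|\nabla L(z)\|\ge s/\|z-y\|$. Hence $L$ is KL with
$$\psi'(s)=\min\{1/\epsilon,5/s\}+\sqrt{2/s}.$$
This $\psi$ is concave, and $\psi(1)\le8+5\log(1/\epsilon)\le CM$. It follows that $R'/\rho\le m^C$. ∎

## 6 Conclusion and Future Work

For convex losses, the desingularizing function and the conditioning of a linear operator affect the required overparametrization only logarithmically, and their effect is bounded in terms of $m$ alone. One two-layer network of polynomial width therefore serves all convex losses, and they all lead to nearly the same reconstruction.

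Two questions remain open. For the class of all convex losses, Theorems 1 and 3 place the largest admissible value of $\beta\rho$ between $c/m^2$ and $C/m$, and we have not determined its exact order. In addition, Theorem 3 concerns general smooth models. It gives no lower bound on the width of the two-layer network, whose structure may allow a smaller exponent in (12).

## References

[1] N. Buskulic, J. Fadili, Y. Quéau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128.

[2] N. Buskulic, J. Fadili, Y. Quéau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395.

[3] N. Buskulic, J. Fadili, Y. Quéau. Implicit regularization of the deep inverse prior trained with inertia. arXiv:2506.02986.

[4] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. *Int. J. Comput. Vis.* 128, 2020.

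[5] T. Jahn, B. Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610.

[6] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[7] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[8] D. Terjék, D. González-Sánchez. A framework for overparameterized learning. arXiv:2205.13507.

[9] J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606.

[10] J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.

[11] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.

[12] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.

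[13] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22, 2021.

[14] A. Daniilidis, R. Deville, E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637.

[15] E. Durand-Cartagena, A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proc. Amer. Math. Soc.* 147, 2019.

[16] I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[17] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373.

[18] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[19] A. M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express*, 2008.

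[20] P. Deuflhard, G. Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* 16, 1979.

[21] C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.

[22] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[23] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[24] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.
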